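\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,latexsym}
\usepackage{hyperref}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{remark}{REMARK}[section]
\newtheorem{example}{EXAMPLE}[section]
\numberwithin{equation}{section}

\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\par\medskip}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\title{Counting generalized tensor eigenpairs via a cyclic system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Han, and Zhou proved that if a pair of complex tensors of orders
$m,m'\ge 2$ and dimension $n$ has finitely many equivalence classes of
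generalized eigenpairs, then it has at most
$N=\sum_{i=1}^n(m-1)^{i-1}(m'-1)^{n-i}$ of them, counted with multiplicity,
and that a generic pair has exactly $N$. We give a short proof that treats all
orders at once and uses no mixed volumes, Chern classes, resultants, or
B\'ezout's theorem. We solve the single system
$x_i^{m-1}=\lambda x_{i-1}^{m'-1}$, with indices modulo $n$, by taking
logarithms, and we check that small perturbations do not change its number of
classes. The theorem then follows from two textbook facts about polynomial
equations. The same system starts a linear homotopy with exactly $N$ paths,
whether or not $m=m'$.
\end{abstract}

\section{Introduction}

The spectral theory of tensors goes back to the work of Lim \cite{Lim05} and
Qi \cite{Qi05} in 2005. Several kinds of tensor eigenvalues were later brought
into a common framework by Chang, Pearson, and Zhang \cite{CPZ09} and by Cui,
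Dai, and Nie \cite{CDN14}. In this framework an eigenproblem is given by two
$n$-dimensional tensors $\cA$ and $\cB$, of orders $m\ge2$ and $m'\ge2$. To
compute all of its solutions, it helps to know how many there can be.

Chen, Han, and Zhou \cite[Theorem 2.3]{CHZ16} answered this question. They
showed that the number of equivalence classes of eigenpairs, when finite and
counted with multiplicity, is at most
\begin{equation}\label{N}
N:=\sum_{i=1}^{n}(m-1)^{i-1}(m'-1)^{n-i}=
\begin{cases}
n(m-1)^{n-1}, & m=m',\\[4pt]
\dfrac{(m-1)^n-(m'-1)^n}{m-m'}, & m\ne m',
\end{cases}
\end{equation}
with equality for generic $\cA$ and $\cB$. Their proof computes a mixed volume
and applies Bernstein's theorem \cite{Bernstein75}, its extension to $\bC^n$
by Li and Wang \cite{LW96}, and the monotonicity of mixed volume.

For $m=m'$, the count can be obtained from resultants. Qi \cite{Qi05} did this
for symmetric $\cA$ and the identity tensor $\cB$. Friedland and Ottaviani
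\cite[Section 5]{FO14} and Ding and Wei \cite{DW15} treated pairs of tensors.

For the identity matrix $\cB$, Cartwright and Sturmfels \cite{CS13} obtained
the count by intersection theory on a weighted projective space, and Oeding and
Ottaviani \cite{OO13} by Chern classes. Forn{\ae}ss and Sibony \cite{FS94} had
found the same number as a count of fixed points. This case also has a short
proof by B\'ezout's theorem, in which one substitutes $\lambda=\tau^{m-2}$ and
discards the solution $x=0$; see \cite[Remark 2.1]{CS13} and \cite{Walcher18}.
For general $\cB$, the analogous substitution requires $m>m'$, and the
discarded solution may be multiple or nonisolated.

For generic $\cA$ and the identity tensor $\cB$ of any order, Abo, Seigal, and
Sturmfels \cite[Theorem 2.2]{ASS17} derived (\ref{N}) from the
Thom--Porteous--Giambelli formula, with a separate vector bundle argument to
show that the solutions are simple. Muller, Nanda, and Seigal \cite{MNS23}
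extended the Chern class method to systems of tensors.

Each of these proofs takes its number from a general counting theorem. In this
paper we prove the full theorem of \cite{CHZ16} without one. We solve the cyclic
system
\begin{equation}\label{cyclic}
x_i^{m-1}=\lambda\,x_{i-1}^{m'-1},\qquad i=1,\dots,n,\qquad x_0:=x_n .
\end{equation}
It is linear in the logarithms of the unknowns, and $N$ is the determinant of
that linear system. The implicit function theorem and the compactness of the
unit sphere show that every nearby pair of tensors also has $N$ classes. A
count that is valid on an open set is the generic count, and the generic count
bounds the isolated solutions of every pair. There is no case distinction on
$m$ and $m'$. The argument also shows that the generic classes are simple and
can be normalized by $\cB x^{m'}=1$, as the definition of an eigenpair requires
when $m\ne m'$.

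The ingredients have precedents. For $m'=2$, the solutions of (\ref{cyclic})
are the singular points of Jouanolou's foliation \cite{Jouanolou79} and its
higher-dimensional analogues. For $m=m'$, it is an almost diagonal pencil of the
kind used in \cite[Section 5]{FO14}. That proof and the one in \cite{CS13} are
the closest to ours. In both, an explicit example shows that the solutions are
generically distinct, while their number comes from another theorem. Our
observation is that one example, available for all $m$ and $m'$, makes the other
theorem unnecessary. Solving binomial systems by integer linear algebra is
standard; see \cite{HS95,Rojas02}. Carrying a root count through a family is the
idea of parameter continuation, due to Morgan and Sommese \cite{MS89} (see also
\cite{BB23}), although we do not invoke their theorem.

Section \ref{sec2} contains the definitions and the complete proof. Section
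\ref{sec3} is an application, in which (\ref{cyclic}) serves as the start system
of a linear homotopy.

\section{Tensor eigenpairs and their number}\label{sec2}

Fix integers $m,m'\ge2$, $n\ge1$, and $1\le k\le m$, and put $p=m-1$ and
$q=m'-1$. We use the notation of \cite{CHZ16}. Thus $\bC^{[m,n]}$ is the space
of complex tensors $\cA=(A_{i_1\cdots i_m})$ with indices in $\{1,\dots,n\}$,
and for $x\in\bC^n$ the vector $\cA^{(k)}x^{m-1}$ has entries
\[
(\cA^{(k)}x^{m-1})_j=\sum_{i_1,\dots,i_m:\ i_k=j}A_{i_1\cdots i_m}
\prod_{r\ne k}x_{i_r}.
\]
For $\cB\in\bC^{[m',n]}$, write $\cB x^{m'-1}=\cB^{(1)}x^{m'-1}$ and
$\cB x^{m'}=x^T(\cB x^{m'-1})$. A \emph{pair} is a point $P=(\cA,\cB)$ of the
vector space $\bC^{[m,n]}\times\bC^{[m',n]}$. We set
\[
E_P(\lambda,x)=\cA^{(k)}x^{m-1}-\lambda\,\cB x^{m'-1}.
\]

\begin{definition}\label{def}
{\rm\cite{CHZ16}} Suppose that the form $\cB x^{m'}$ is not the zero polynomial.
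A mode-$k$ $\cB$-eigenpair of $\cA$ is a solution of $E_P(\lambda,x)=0$ with
$x\ne0$ which, if $m\ne m'$, also satisfies $\cB x^{m'}=1$.
\end{definition}

For every pair $P$ and every $t\in\bC\setminus\{0\}$,
\begin{equation}\label{scale}
E_P(t^{p-q}\lambda,tx)=t^pE_P(\lambda,x).
\end{equation}
The solutions with $x\ne0$ therefore fall into orbits under this rescaling,
which we call the \emph{classes} of $P$. The equivalence classes of eigenpairs
are all the classes if $m=m'$, and are the classes on which $\cB x^{m'}\ne0$ if
$m\ne m'$.

If a linear form $\ell(x)$ does not vanish on a class, then the class contains
exactly one zero of the square system
\begin{equation}\label{T}
T_{P,\ell}(\lambda,x)=
\begin{pmatrix}E_P(\lambda,x)\\ \ell(x)-1\end{pmatrix}.
\end{equation}
The class is \emph{isolated} if this zero is isolated. Its \emph{multiplicity}
is then the multiplicity of the zero, that is, the dimension of its local
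algebra. The class is \emph{simple} if the multiplicity is $1$, or equivalently
if the Jacobian matrix $DT_{P,\ell}$ is nonsingular there.

\begin{remark}\label{rem1}
{\rm These notions do not depend on $\ell$. If $\ell'$ is another choice,
rescaling by $t=1/\ell'(x)$ is a local biholomorphism from the hyperplane
$\ell=1$ to the hyperplane $\ell'=1$. By (\ref{scale}), it multiplies $E_P$ by a
nonvanishing function. Note also that if there are finitely many equivalence
classes of eigenpairs, then each is isolated, because $\cB x^{m'}\ne0$ is an
open condition.}
\end{remark}

We quote two textbook facts. A subset of $\bC^d$ is \emph{constructible} if it
is obtained from zero sets of polynomials by finitely many unions,
intersections, and complements.

\begin{theorem}\label{chevalley}
{\rm({\bf Chevalley}) \cite[Theorem 3.16]{Harris92}} The image of a
constructible set under a coordinate projection is constructible.
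\end{theorem}

The second fact is the local meaning of multiplicity, and is often taken as its
definition.

\begin{theorem}\label{continuity}
{\rm({\bf Continuity of zeros}) \cite[Section 5.2]{GH78}} Let $z$ be an isolated
zero of multiplicity $\mu$ of a square polynomial system $F$. Let $U$ be an open
ball centered at $z$ whose closure contains no other zero of $F$. Then every
square polynomial system that is sufficiently close to $F$, uniformly on
$\overline U$, has exactly $\mu$ zeros in $U$, counted with multiplicity.
\end{theorem}

We now define the \emph{cyclic pair} $P_0=(\cA_0,\cB_0)$. Its nonzero entries are
\[
(\cA_0)_{i,i,\dots,i}=(\cB_0)_{i,i-1,\dots,i-1}=2^i,\qquad i=1,\dots,n,
\]
where the index $0$ stands for $n$. For every mode $k$, the $i$th entry of
$E_{P_0}$ is $2^i(x_i^p-\lambda x_{i-1}^q)$, so $E_{P_0}=0$ is the system
(\ref{cyclic}). The weights $2^i$ serve only to make normalization possible.

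\begin{lemma}\label{lem1}
The cyclic pair has exactly $N$ classes. Each is simple and satisfies $x_n\ne0$
and $\cB_0x^{m'}\ne0$.
\end{lemma}
\bp
In a solution of (\ref{cyclic}), $x_{i-1}=0$ implies $x_i=0$. Hence if $x\ne0$,
then all $x_i$ are nonzero, and so is $\lambda$. Rescale to $x_n=1$. With
$e(s)=\exp(2\pi\sqrt{-1}\,s)$, write $\lambda=e(v)$ and $x_i=e(u_i)$, where
$u_0=u_n=0$ and $w=(v,u_1,\dots,u_{n-1})^T$ is determined modulo $\bZ^n$. Then
(\ref{cyclic}) says that $v+qu_{i-1}-pu_i\in\bZ$ for all $i$, that is,
\begin{equation}\label{M}
Mw\in\bZ^n,\qquad
M=\begin{pmatrix}
1&-p&&&\\
1&q&-p&&\\
\vdots&&\ddots&\ddots&\\
1&&&q&-p\\
1&&&&q
\end{pmatrix}\in\bZ^{n\times n}.
\end{equation}
Deleting the first column and the $i$th row of $M$ leaves a block diagonal matrix
with two triangular blocks, whose determinant is $(-p)^{i-1}q^{n-i}$. Expansion
along the first column gives $\det M=\sum_ip^{i-1}q^{n-i}=N$. The classes thus
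correspond to the elements of $M^{-1}\bZ^n/\bZ^n\cong\bZ^n/M\bZ^n$, a group of
order $N$.

In the local coordinates $w$ on the hyperplane $x_n=1$, the $i$th entry of
$E_{P_0}$ is $2^ix_i^p\,[1-e((Mw)_i)]$. At a solution, the Jacobian matrix is
therefore an invertible diagonal matrix times $M$, so the class is simple.
Finally, $w\in M^{-1}\bZ^n$ is real, so all $|x_i|=1$ and
\[
|\cB_0x^{m'}|=\Big|\sum_{i=1}^n2^ix_ix_{i-1}^q\Big|
\ge 2^n-\sum_{i=1}^{n-1}2^i>0 .
\]
\ep

Fix a linear form $\ell$ that vanishes on no class of $P_0$; in this section
$\ell(x)=x_n$ will do. Let $\cG$ be the set of pairs that have exactly $N$
classes, each of which is simple and satisfies $\ell(x)\ne0$ and
$\cB x^{m'}\ne0$. Lemma \ref{lem1} shows that $P_0\in\cG$.

\begin{lemma}\label{lem2}
The set $\cG$ contains a neighborhood of $P_0$ and is constructible.
\end{lemma}
\bp
Let $z_1,\dots,z_N$ be the zeros of $T_{P_0,\ell}$. By the implicit function
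theorem, they have disjoint neighborhoods $U_1,\dots,U_N$ such that, for all $P$
near $P_0$, the system $T_{P,\ell}$ has exactly one zero in each $U_j$. By
continuity, these zeros are nonsingular and satisfy $\cB x^{m'}\ne0$.

Suppose that there are pairs $P_\nu\to P_0$, each having a further class. Choose
a representative $(\lambda^{(\nu)},x^{(\nu)})$ of that class with
$\|x^{(\nu)}\|=1$, and pass to a subsequence along which $x^{(\nu)}\to x\ne0$.
The vector $\cB_0x^{m'-1}=(2^ix_{i-1}^q)_i$ has a nonzero entry. Solving the
corresponding equation of $E_{P_\nu}=0$ for $\lambda^{(\nu)}$ shows that
$\lambda^{(\nu)}$ has a finite limit $\lambda$. Then $E_{P_0}(\lambda,x)=0$, so
$\ell(x)\ne0$. After rescaling to $\ell=1$, the representatives converge to some
$z_j$ and eventually lie in $U_j$. This contradicts the uniqueness of the zero
in $U_j$, and proves the first assertion.

For the second, note that $P\in\cG$ exactly when (i) below is true and
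(ii)--(iv) are false:
\begin{itemize}
\item[(i)] $T_{P,\ell}$ has at least $N$ distinct zeros;
\item[(ii)] $T_{P,\ell}$ has at least $N+1$ distinct zeros;
\item[(iii)] $T_{P,\ell}$ has a zero at which
$\cB x^{m'}\cdot\det DT_{P,\ell}=0$;
\item[(iv)] $E_P$ has a zero with $x\ne0$ and $\ell(x)=0$.
\end{itemize}
Each of these defines a projection of a constructible set to the space of pairs,
so Theorem \ref{chevalley} applies.
\ep

The following theorem contains both cases of \cite[Theorem 2.3]{CHZ16}.

\begin{theorem}\label{main}
Let $m,m'\ge2$, $n\ge1$, and $1\le k\le m$, and let $N$ be given by
{\rm(\ref{N})}.
\begin{itemize}
\item[(a)] For all $\cA\in\bC^{[m,n]}$ and $\cB\in\bC^{[m',n]}$, the
multiplicities of the isolated classes of $(\cA,\cB)$ add up to at most $N$. In
particular, if the mode-$k$ $\cB$-eigenpairs of $\cA$ form finitely many
equivalence classes, then there are at most $N$ of these, counted with
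multiplicity.
\item[(b)] There is a nonzero polynomial $\Delta$ in the entries of $\cA$ and
$\cB$ such that, whenever $\Delta(\cA,\cB)\ne0$, the mode-$k$ $\cB$-eigenpairs
of $\cA$ form exactly $N$ equivalence classes, all simple.
\end{itemize}
\end{theorem}
\bp
We begin with (b). Let $\Delta$ be the product of the nonzero polynomials that
occur in a description of the constructible set $\cG$. None of them vanishes
anywhere on $\{\Delta\ne0\}$, so this set is either contained in $\cG$ or
disjoint from it. It is dense, and $\cG$ contains a neighborhood of $P_0$. Hence
$\{\Delta\ne0\}\subset\cG$. This proves (b) and shows that $\cG$ is dense.

For (a), take any finitely many isolated classes of $P=(\cA,\cB)$, with
multiplicities $\mu_1,\dots,\mu_r$, and a linear form $\ell'$ that vanishes on
none of them. Surround the corresponding zeros of $T_{P,\ell'}$ by small
disjoint balls, and choose $P'\in\cG$ close to $P$. By Theorem \ref{continuity},
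$T_{P',\ell'}$ has $\mu_1+\dots+\mu_r$ zeros in these balls, counted with
multiplicity. Distinct zeros lie in distinct classes of $P'$, and $P'$ has $N$
classes, all simple. Thus $\mu_1+\dots+\mu_r\le N$. The last sentence of (a)
follows from Remark \ref{rem1}.
\ep

\begin{remark}\label{rem2}
{\rm We add two comments on the proof.
\begin{itemize}
\item[(a)] Suppose that $P$ has finitely many classes and that
$\cB x^{m'-1}\ne0$ for all $x\ne0$. Take all the classes of $P$ in the proof of
Theorem \ref{main}(a). The limit argument of Lemma \ref{lem2}, with $P$ and
$\ell'$ in place of $P_0$ and $\ell$, shows that every class of a nearby $P'$
gives a zero of $T_{P',\ell'}$ in one of the balls. So the multiplicities of all
the classes of $P$, normalizable or not, add up to exactly $N$. For the identity
matrix $\cB$, this is the equality in \cite[Theorem 1.2]{CS13}.

\item[(b)] Theorem \ref{chevalley} is needed only to place the exceptional pairs
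on a single hypersurface. Indeed, for $\ell(x)=x_n$ the set $\cG$ is invariant
under field automorphisms of $\bC$. The pairs whose entries are algebraically
independent over $\bQ$ form one orbit of these automorphisms, and its complement
has measure zero. This orbit meets every neighborhood of $P_0$, so it lies in
$\cG$. That already gives Theorem \ref{main}(a), and the conclusion of Theorem
\ref{main}(b) for almost all pairs.
\end{itemize}}
\end{remark}

\section{Computing isolated eigenpairs via a linear homotopy}\label{sec3}

Chen, Han, and Zhou constructed a linear homotopy with $N$ paths for $m=m'$
\cite[Theorem 3.2]{CHZ16}, and used a polyhedral homotopy for $m\ne m'$. The
cyclic pair gives a linear homotopy with $N$ paths in both cases. Its solutions
with $x_n=1$ are obtained from (\ref{M}) by taking $w=M^{-1}b$, where $b$ runs
through representatives of $\bZ^n/M\bZ^n$. Since $NM^{-1}$ is an integer matrix,
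their coordinates are $N$th roots of unity.

\begin{example}
{\rm Let $m=4$, $m'=3$, and $n=3$, so that $N=4+6+9=19$. With $x_3=1$, the
cyclic system is
\[
x_1^3=\lambda,\qquad x_2^3=\lambda x_1^2,\qquad 1=\lambda x_2^2 .
\]
Its solutions are $\lambda=\zeta^3$, $x=(\zeta,\zeta^8,1)^T$, where
$\zeta^{19}=1$.}
\end{example}

As usual in homotopy continuation, we multiply the start system by a complex
constant $\gamma$ in order to avoid singular systems along the way.

\begin{theorem}\label{homotopy}
Let $P$ be any pair, and let $\ell$ be a linear form that vanishes on no class
of $P_0$. For all $\gamma\in\bC\setminus\{0\}$ outside finitely many rays from
the origin, the solutions of
\begin{equation}\label{H}
H(\lambda,x,t)=
\begin{pmatrix}(1-t)\gamma E_{P_0}(\lambda,x)+tE_P(\lambda,x)\\ \ell(x)-1
\end{pmatrix}=0,\qquad t\in[0,1),
\end{equation}
form exactly $N$ disjoint smooth paths of nonsingular zeros. Each isolated zero
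of $T_{P,\ell}$ of multiplicity $\mu$ is the limit, as $t\to1$, of exactly $\mu$
of these paths.
\end{theorem}
\bp
By Lemma \ref{lem2}, $S=\{s\in\bC: P_0+sP\notin\cG\}$ is a constructible subset
of $\bC$ that misses a neighborhood of $0$. It is therefore finite. Suppose that
$\gamma$ is not a positive multiple of $1/s$ for any $s\in S$. Since $\cG$ is
invariant under multiplication by nonzero scalars, the pair
$P(t)=(1-t)\gamma P_0+tP$ lies in $\cG$ for all $t\in[0,1)$. Hence
$H(\cdot,\cdot,t)=T_{P(t),\ell}$ has exactly $N$ zeros, all nonsingular. Near
each $t$, the implicit function theorem gives $N$ smooth branches, and these
account for all the zeros. They join into $N$ disjoint paths over $[0,1)$.

Let $z$ be an isolated zero of $T_{P,\ell}$ of multiplicity $\mu$, and let $U$
be a ball as in Theorem \ref{continuity}. For all $t$ close to $1$, the system
$H(\cdot,\cdot,t)$ has $\mu$ zeros in $U$ and none on its boundary. So $\mu$ of
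the paths eventually stay in $U$, and the others stay outside. The same holds
for every smaller ball centered at $z$. Thus these $\mu$ paths, and no others,
converge to $z$.
\ep

\begin{remark}
{\rm By Theorem \ref{main}(a), $P$ has finitely many isolated classes. A generic
$\ell$ vanishes on none of them and on no class of $P_0$. For such an $\ell$,
and $\gamma$ as in Theorem \ref{homotopy}, the homotopy (\ref{H}) reaches every
isolated class of $P$. By Theorem \ref{main}(b), all $N$ paths are needed when
$P$ is generic. We have not tested the numerical performance of this homotopy.}
\end{remark}

\end{document}
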